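# As Tight as It Gets – Optimal Constants for Semi-Explicit MMD Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum mean discrepancy (MMD) compares two probability measures through their kernel mean embeddings. When one embedding is known in closed form, the squared MMD can be estimated from a single sample of size $N$. For kernels with values in $[A,B]$, Chamakh and Szabó bounded each tail of this semi-explicit estimator by a sum of two exponentials, the slower of which has exponent $N\varepsilon^2/[8(B-A)^2]$. We determine the best constant that can replace $1/8$. It is $8/27$ for the lower tail. For the upper tail it is an explicit two-variable infimum lying between $0.255$ and $0.279$. Our bounds are single exponentials without prefactor, and they hold on arbitrary domains for every $N\ge2$, with $N-1$ in place of $N$. No consistent estimator has a larger constant in either tail. We also find the optimal constants for each fixed target distribution and for the two-sample estimator.

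## 1 INTRODUCTION

A kernel maps a probability measure to an element of its reproducing kernel Hilbert space (RKHS), called the mean embedding (Smola et al., 2007). The distance between two embeddings is the maximum mean discrepancy (MMD; Gretton et al., 2012). For a bounded kernel, the error of MMD estimators can be controlled with no knowledge of the distributions. The constant in the exponent of such a guarantee determines how many observations a prescribed accuracy costs.

In calibration and goodness-of-fit problems one of the two distributions is a model, whose embedding often has a closed form. Chamakh and Szabó (2021) insert this closed form into the unbiased estimator of the squared MMD. Their main concentration theorem for the resulting *semi-explicit* estimator has constant $1/8$ in the exponent, against $1/16$ in the two-sample bound of Gretton et al. (2012). Both results rest on Hoeffding's (1963) inequality for U-statistics. They leave open how large the constant can be, and hence how much the closed form is really worth.

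Other work treats different aspects of the problem. Variance-dependent inequalities are available for U-statistics (Arcones, 1995; Maurer, 2019), for the squared MMD (Blanchard and Fermanian, 2021) and for mean embeddings (Wolfer and Alquier, 2025). Ni and Huo (2024) give bounds that are uniform over function classes. The rate $N^{-1/2}$ is minimax optimal (Tolstikhin et al., 2016; Cribeiro-Ramallo et al., 2026). Large deviation theory describes the exponents of U-statistics (see Liu and Wu, 2018) and of kernel tests (Zhu et al., 2019) for fixed distributions as $N\to\infty$. To our knowledge, the optimal distribution-free constant has neither been identified nor attained at finite $N$.

We make three **contributions**.

1. We prove prefactor-free tail bounds for the semi-explicit estimator which more than double the constant of Chamakh and Szabó, and which improve their bound for all $N\ge2$ and $\varepsilon>0$ (Theorem 2).
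2. We give corresponding bounds for a fixed target (Theorem 3) and for the two-sample estimator (Theorem 4).
3. We show that all these constants are optimal among all consistent estimators (Theorem 5).

Section 2 fixes the notation and Section 3 recalls the estimators. The results are stated in Section 4 and proved in the supplement.

## 2 NOTATIONS

We write $[N]=\{1,\dots,N\}$, $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. Logarithms are natural. The Kullback–Leibler divergence is $\mathrm{KL}(\nu|\pi)$, and $\mathrm{TV}(\nu,\pi)=\sup_F|\nu(F)-\pi(F)|$. For $r,p\in[0,1]$,
$$\mathrm{kl}(r|p)=r\log\frac rp+(1-r)\log\frac{1-r}{1-p}\in[0,\infty].$$

Let $\mathcal X$ be a measurable space. Let $k$ be a bounded kernel on $\mathcal X$ with separable RKHS $\mathcal H_k$ and measurable feature map $\varphi(x)=k(\cdot,x)$. For probability measures $\mathbb P,\mathbb Q$ on $\mathcal X$,
$$\mu_k(\mathbb P)=\int\varphi\,\mathrm d\mathbb P,\qquad \mathrm{MMD}_k(\mathbb P,\mathbb Q)=\|\mu_k(\mathbb P)-\mu_k(\mathbb Q)\|.$$
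We measure the size of the kernel by the diameter
$$D=\sup_{x,y\in\mathcal X}\|\varphi(x)-\varphi(y)\|,$$
which we assume to be positive. If $A\le k\le B$, then $D^2\le2(B-A)$. Equality holds for the Gaussian, Laplacian and Matérn kernels on $\mathbb R^d$, with $A=0$ and $B=k(0,0)$.

## 3 MMD ESTIMATORS

Throughout, $N\ge2$, and $(x_i)_{i\in[N]}$ and $(y_i)_{i\in[N]}$ are independent i.i.d. samples from $\mathbb P$ and $\mathbb Q$.

### 3.1 Two-Sample Estimator

The classical unbiased estimator is
$$\widehat{\mathrm{MMD}}^2_{U}=\frac{1}{N(N-1)}\sum_{i\ne j}\big[k(x_i,x_j)+k(y_i,y_j)\big]-\frac2{N^2}\sum_{i,j}k(x_i,y_j).$$
We denote its error by $\widetilde{\mathcal E}_N=\widehat{\mathrm{MMD}}^2_{U}-\mathrm{MMD}_k^2(\mathbb P,\mathbb Q)$.

### 3.2 Semi-Explicit Estimator

If $\mu_k(\mathbb Q)$ is known, the second sample is not needed. The estimator of Chamakh and Szabó (2021) is
$$\begin{aligned}\widehat{\mathrm{MMD}}^2_{e,U}&=\frac1{N(N-1)}\sum_{i\ne j}k(x_i,x_j)+\|\mu_k(\mathbb Q)\|^2-\frac2N\sum_i\mu_k(\mathbb Q)(x_i)\\&=\frac1{N(N-1)}\sum_{i\ne j}\big\langle\varphi(x_i)-\mu_k(\mathbb Q),\,\varphi(x_j)-\mu_k(\mathbb Q)\big\rangle.\end{aligned}\tag{1}$$
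We denote its error by $\mathcal E_N=\widehat{\mathrm{MMD}}^2_{e,U}-\mathrm{MMD}_k^2(\mathbb P,\mathbb Q)$.

## 4 RESULTS

Section 4.1 contains the main theorem. Section 4.2 treats fixed targets and two samples, and Section 4.3 gives the matching lower bounds.

### 4.1 Concentration of Semi-Explicit MMD

We first recall the bounds to be improved.

**Theorem 1 (Known concentration; Chamakh and Szabó, 2021, Theorems 1–2).** *Let $\mathcal X\subseteq\mathbb R$, $A\le k\le B$ and $\varepsilon>0$. For either sign,*
$$\Pr(\pm\mathcal E_N>\varepsilon)\le e^{-\frac{\lfloor N/2\rfloor\varepsilon^2}{2(B-A)^2}}+e^{-\frac{N\varepsilon^2}{8(B-A)^2}}.\tag{2}$$
*If $A=0$, then also $\Pr(\pm\widetilde{\mathcal E}_N>\varepsilon)\le e^{-\lfloor N/2\rfloor\varepsilon^2/(8B^2)}$, a bound due to Gretton et al. (2012).*

Our upper-tail constant comes from a problem about two Bernoulli laws. For $t\in(0,\infty]$ let
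$$c(t)=\inf\left\{\frac{\mathrm{kl}(r|p)}{(r^2-p^2)^2}:\ r,p\in[0,1],\ 0<r^2-p^2\le t\right\},\qquad c_*=c(1).$$
The function $c$ is non-increasing and equals $c_*$ for $t\ge1$. Lemma 5 shows that
$$1.02<c_*<1.115,\qquad \lim_{t\downarrow0}c(t)=\frac{32}{27}.$$

**Theorem 2 (Semi-explicit MMD concentration – optimal constants).** *For all $\mathbb P,\mathbb Q$, all $N\ge2$ and all $\varepsilon>0$,*
$$\Pr(\mathcal E_N\ge\varepsilon)\le\exp\left(-c\Big(\frac{\varepsilon}{D^2}\Big)\frac{(N-1)\varepsilon^2}{D^4}\right),\qquad\Pr(\mathcal E_N\le-\varepsilon)\le\exp\left(-\frac{32}{27}\,\frac{(N-1)\varepsilon^2}{D^4}\right).$$
*In particular, if $A\le k\le B$, then*
$$\Pr(\mathcal E_N\ge\varepsilon)\le e^{-\frac{c_*(N-1)\varepsilon^2}{4(B-A)^2}},\qquad\Pr(\mathcal E_N\le-\varepsilon)\le e^{-\frac{8(N-1)\varepsilon^2}{27(B-A)^2}}.\tag{3}$$

**Remarks:**

- **Comparison with Theorem 1.** We have $c_*>1$ and $(N-1)/4\ge N/8$. Each bound in (3) is therefore smaller than the second summand of (2) alone. For $\varepsilon=0.1(B-A)$ and one-sided error probability $0.05$, bound (2) needs more than $2400$ observations, while $1176$ suffice in (3).
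- **The two tails differ.** The value $32/27$ arises from small fluctuations of a two-point law with weights $3/4$ and $1/4$. The constant $c_*$ is strictly smaller, so a variance calculation does not reveal it. Numerically $c_*\approx1.114$, attained near $(r,p)=(0.9,0.63)$.
- **Variance-dependent bounds** can be smaller for a particular pair, for instance when $\mathbb P=\mathbb Q$. By Theorem 5, they cannot give a larger distribution-free constant on any range $0<\varepsilon\le\varepsilon_0$.
- **Idea of the proof.** Following Csiszár (1984) and Marton (1986), we condition the sample on the deviation event and bound the relative entropy of the conditioned law from below; see also Balsubramani (2026). The deviation comes partly from a shift of the marginal and partly from correlation between observations. The cost of the shift reduces to a Bernoulli problem. The correlation is controlled by conditional mutual information, an idea from correlation rounding (Raghavendra and Tan, 2012; Jain et al., 2018) and from finite de Finetti theorems (Gavalakis and Kontoyiannis, 2021; Berta et al., 2023). We use all conditioning steps together, in a quadratic recursion. It shows that correlation costs at most one observation in the exponent.

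### 4.2 Fixed Targets and Two Samples

Like Theorem 1, Theorem 2 is uniform in the target. For a given $\mathbb Q$, define
$$\kappa_\pm(\mathbb Q)=\inf\frac{\mathrm{KL}(\nu|\mathbb P)}{\big[\mathrm{MMD}_k^2(\nu,\mathbb Q)-\mathrm{MMD}_k^2(\mathbb P,\mathbb Q)\big]^2},$$
where the infimum is over all $\nu,\mathbb P$ for which the bracket is positive (for $+$) or negative (for $-$). For $b>0$ we also use the effective sample size
$$N_b=\sum_{j=1}^{N-1}\frac j{j+b}\ \ge\ N-1-b\log\Big(1+\frac{N-1}b\Big).$$

**Theorem 3 (Semi-explicit MMD concentration – fixed target).** *For every $\mathbb Q$ we have $c_*\le D^4\kappa_+(\mathbb Q)\le8$ and $32/27\le D^4\kappa_-(\mathbb Q)\le 8$. For all $\mathbb P$, $N\ge 2$ and $\varepsilon>0$,*
$$\Pr(\mathcal E_N\ge\varepsilon)\le e^{-\kappa_+(\mathbb Q)N_4\varepsilon^2},\qquad\Pr(\mathcal E_N\le-\varepsilon)\le e^{-\kappa_-(\mathbb Q)(N-2)\varepsilon^2}.$$

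For two samples, the role of $c_*$ is played by
$$\tilde c=\inf\left\{\frac{2\,\mathrm{kl}\big(\frac{1+s}2\big|\frac{1+s_0}2\big)}{(s^2-s_0^2)^2}:\ |s_0|<|s|\le1\right\}.$$
Lemma 5 gives $2/3\le\tilde c\le1$. Numerically $\tilde c\approx0.917$.

**Theorem 4 (Two-sample MMD concentration – optimal constants).** *For all $\mathbb P,\mathbb Q$, $N\ge2$ and $\varepsilon>0$,*
$$\Pr(\widetilde{\mathcal E}_N\ge\varepsilon)\le e^{-\tilde cN_8\varepsilon^2/D^4},\qquad\Pr(\widetilde{\mathcal E}_N\le-\varepsilon)\le e^{-(N-4)\varepsilon^2/D^4}.$$

### 4.3 Optimality

Let $(T_N)$ be a sequence of estimators. We call it *consistent* if $T_N\to\mathrm{MMD}^2_k(\mathbb P,\mathbb Q)$ in probability for every pair $(\mathbb P,\mathbb Q)$ under consideration. Every estimator whose two tails obey bounds like those above is consistent. We say that $(T_N)$ *has tail constant $\gamma_\pm$ up to $\varepsilon_0\in(0,\infty]$* if, for each such pair and each real $\varepsilon\in(0,\varepsilon_0]$,
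$$\limsup_{N\to\infty}\frac1N\log\Pr\big(\pm[T_N-\mathrm{MMD}_k^2(\mathbb P,\mathbb Q)]>\varepsilon\big)\le-\gamma_\pm\varepsilon^2.$$

**Theorem 5 (Optimality among all estimators).** *Fix the kernel $k$, and let $(T_N)$ be consistent with tail constants $\gamma_\pm$ up to $\varepsilon_0$.*

1. *If $T_N$ uses $(x_i)_{i\in[N]}$ and $\mathbb Q$, and all pairs $(\mathbb P,\mathbb Q)$ are considered, then $\gamma_+\le c(\varepsilon_0/D^2)/D^4$ and $\gamma_-\le32/(27D^4)$.*
2. *If instead $\mathbb Q$ is fixed, $\mathbb P$ is arbitrary and $\varepsilon_0=\infty$, then $\gamma_\pm\le\kappa_\pm(\mathbb Q)$.*
3. *If $T_N$ uses only the two samples, all pairs are considered and $\varepsilon_0=\infty$, then $\gamma_+\le\tilde c/D^4$ and $\gamma_-\le1/D^4$.*

**Remarks:**

- Theorems 2–4 attain these values, so their constants are optimal for every bounded kernel. Table 1 lists them in the normalization of Theorem 1.
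- Comparing the two bounds of Theorem 1 suggests that the closed form doubles the exponent. For the optimal worst-case exponents the gain is smaller. It is exactly $32/27$ in the lower tail. In the upper tail it is $c_*/\tilde c\in(1,1.7)$, numerically about $1.2$.
- We do not know whether $N-1$ can be replaced by $N$ in Theorem 2, or whether the logarithmic loss in $N_4$ and $N_8$ is necessary. Unbounded kernels are not treated here.

*Table 1: Constant multiplying $N\varepsilon^2/(B-A)^2$ as $N\to\infty$. The approximate values are numerical evaluations and are not used in the proofs.*

| Estimator | Theorem 1 | Optimal, lower tail | Optimal, upper tail |
|---|---|---|---|
| two-sample | $1/16$ | $1/4$ | $\tilde c/4\approx0.229$ |
| semi-explicit | $1/8$ | $8/27$ | $c_*/4\approx0.279$ |

---

# Supplementary Material

Section A proves the theorems. It uses the elementary lemmas of Section B and the standard facts about relative entropy listed in Section C.

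## A PROOFS

Section A.1 develops the conditioning argument common to all upper bounds. Theorem 2 is proved in Section A.2, Theorems 3 and 4 in Section A.3, and Theorem 5 in Section A.4.

### A.1 Conditioning on a Symmetric Event

Let $\pi$ be a probability measure on a measurable space $\mathcal Z$. Let $\psi:\mathcal Z\to\mathcal H_k$ be measurable, with $\|\psi(z)-\psi(z')\|\le L$ for all $z,z'$. For a probability measure $\nu$ on $\mathcal Z$ put
$$m(\nu)=\int\psi\,\mathrm d\nu,\qquad\theta(\nu)=\|m(\nu)\|^2.$$

Let $F\subseteq\mathcal Z^N$ be a permutation-invariant event with $\pi^N(F)>0$. In this subsection, $(z_1,\dots,z_N)$ has the exchangeable law $\pi^N(\cdot\,|F)$, and $\mathbb E$ refers to that law. Let $\nu_j$ be the conditional law of $z_j$ given $z_{<j}=(z_1,\dots,z_{j-1})$. It exists because the joint law has a density with respect to $\pi^N$. The measure $\nu_1$ is the common marginal. Define
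$$\tau=\mathbb E\langle\psi(z_1),\psi(z_2)\rangle,\qquad H_j=\mathbb E\,\mathrm{KL}(\nu_j|\pi),\qquad C_j=\tau-\mathbb E\,\theta(\nu_j).$$
By the chain rule,
$$-\log\pi^N(F)=\mathrm{KL}\big(\pi^N(\cdot\,|F)\,\big|\,\pi^N\big)=\sum_{j=1}^NH_j.\tag{4}$$
In particular, each $H_j$ is finite.

**Lemma 1 (Entropy increments).** *If $L=1$, then*
$$H_j-H_1\ge2(C_1-C_j)\ge0\qquad(j\in[N]),\tag{5}$$
$$H_{j+1}-H_j\ge8C_j^2\qquad(j\in[N-1]).\tag{6}$$

*Proof.* For a unit vector $h$, the function $\langle h,\psi\rangle$ has oscillation at most $1$. Hence $\|m(\nu)-m(\nu')\|\le\mathrm{TV}(\nu,\nu')$. Writing $I$ for mutual information, we get
$$H_j-H_1\overset{(a)}=I(z_j;z_{<j})=\mathbb E\,\mathrm{KL}(\nu_j|\nu_1)\overset{(b)}\ge2\,\mathbb E\|m(\nu_j)-m(\nu_1)\|^2\overset{(c)}=2(C_1-C_j).$$
Here (a) holds because $z_j$ has law $\nu_1$, (b) is Pinsker's inequality, and (c) uses $\mathbb E\,m(\nu_j)=m(\nu_1)$. This proves (5).

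For $j<N$, let $\lambda_j$ be the conditional law of $(z_j,z_{j+1})$ given $z_{<j}$. By exchangeability, both its marginals equal $\nu_j$, and $I(z_j;z_{<j})=I(z_{j+1};z_{<j})$. Therefore
$$H_{j+1}-H_j=I(z_{j+1};z_j\,|\,z_{<j})=\mathbb E\,\mathrm{KL}(\lambda_j|\nu_j\otimes\nu_j).$$
Exchangeability also gives $\tau=\mathbb E\langle\psi(z_j),\psi(z_{j+1})\rangle$, so
$$C_j=\mathbb E\int\langle\psi(z),\psi(z')\rangle\,\mathrm d(\lambda_j-\nu_j\otimes\nu_j)=-\frac12\,\mathbb E\int\|\psi(z)-\psi(z')\|^2\,\mathrm d(\lambda_j-\nu_j\otimes\nu_j).$$
The second equality holds because the two measures have the same marginals. The last integrand lies in $[0,1]$, so $|C_j|\le\frac12\mathbb E\,\mathrm{TV}(\lambda_j,\nu_j\otimes\nu_j)$. The inequalities of Jensen and Pinsker now give (6). ∎

**Lemma 2 (From one observation to $N$).** *Fix a sign, $\kappa,\varepsilon>0$ and $b\ge\kappa L^4/2$. Suppose that $\pm[\tau-\theta(\pi)]\ge\varepsilon$ and that*
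$$\mathrm{KL}(\nu|\pi)\ge\kappa\big(\pm[\theta(\nu)-\theta(\pi)]\big)_+^2\quad\text{for all }\nu.\tag{7}$$
*Then $-\log\pi^N(F)$ is at least $\kappa\varepsilon^2N_b$ for the sign $+$, and at least $\kappa\varepsilon^2\frac{N(N-1)}{N-1+b/2}$ for the sign $-$.*

*Proof.* Replacing $(\psi,\varepsilon,\kappa)$ by $(\psi/L,\varepsilon/L^2,\kappa L^4)$, we may assume $L=1$.

**Sign $+$.** By (7) and Jensen's inequality, $H_j\ge\kappa(\varepsilon-C_j)_+^2\ge\kappa\varepsilon^2-2\kappa\varepsilon C_j$. Thus $G_j=\kappa\varepsilon^2-H_j$ satisfies $G_j\le2\kappa\varepsilon C_j$, and (6) gives
$$G_{j+1}\le G_j-\frac{2(G_j)_+^2}{\kappa^2\varepsilon^2}.$$
Since $G_1\le\kappa\varepsilon^2$, Lemma 3 yields $G_{j+1}\le\kappa\varepsilon^2/(1+2j/\kappa)$. Equivalently, $H_{j+1}\ge\kappa\varepsilon^2j/(j+\kappa/2)$. Summing in (4) proves the claim.

**Sign $-$.** Let $s=(-C_1)_+$. Then $\theta(\pi)-\theta(\nu_1)\ge\varepsilon-s$, so $H_1\ge\kappa(\varepsilon-s)_+^2$. By (5), $C_j\le C_1$, and hence $C_j^2\ge s^2$. By (6), $H_j\ge H_1+8(j-1)s^2$. It follows that
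$$\sum_{j=1}^NH_j\ge N\kappa(\varepsilon-s)_+^2+4N(N-1)s^2\ge\frac{\varepsilon^2}{\frac1{N\kappa}+\frac1{4N(N-1)}}=\kappa\varepsilon^2\frac{N(N-1)}{N-1+\kappa/4}.$$
The second step is the Cauchy–Schwarz inequality applied to $(\varepsilon-s)_++s\ge\varepsilon$. ∎

### A.2 Proof of Theorem 2

Dividing $k$ by $D^2$, we may assume $D=1$. We apply Section A.1 with $\mathcal Z=\mathcal X$, $\pi=\mathbb P$, $\psi=\varphi-\mu_k(\mathbb Q)$ and $L=1$. Then $\theta(\nu)=\mathrm{MMD}_k^2(\nu,\mathbb Q)$.

Let $F=\{\pm\mathcal E_N\ge\varepsilon\}$. There is nothing to prove if $F$ has probability zero. Otherwise, by (1) and exchangeability, $\tau$ is the conditional mean of the estimator given $F$. Hence $\pm[\tau-\theta(\mathbb P)]\ge\varepsilon$.

**Lower tail.** Lemmas 4(i) and 5(i) give (7) with $\kappa=32/27$. Lemma 2 with $b=2$ gives the stated bound.

**Upper tail.** Lemma 2 would lose a logarithmic number of observations here, so we use (5) and (6) together.

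Since $\psi(x)=\int[\varphi(x)-\varphi(y)]\,\mathrm d\mathbb Q(y)$, we have $\|\psi\|\le1$. Thus $\tau\le1$ and $\varepsilon\le1$. Write $c=c(\varepsilon)$. By Lemma 5(ii),
$$1\le c\le\tfrac65,\qquad\text{and}\qquad c\le\tfrac98\ \text{ if }\varepsilon>\tfrac12.$$
By (4), it suffices to prove
$$S:=\sum_{j=2}^N(c\varepsilon^2-H_j)_+\le H_1,\tag{8}$$
because then $\sum_jH_j\ge H_1+(N-1)c\varepsilon^2-S\ge(N-1)c\varepsilon^2$.

*Step 1: the cost of shifting the marginal.* Suppose that $\theta(\nu_1)-\theta(\mathbb P)\ge\xi$ for some $\xi\in(0,\varepsilon]$. Lemma 4(i) provides $r,p$ with $r^2-p^2\ge\xi$ and $H_1\ge\mathrm{kl}(r|p)$. Since $\mathrm{kl}(\cdot|p)$ is non-decreasing on $[p,1]$, we may decrease $r$ until $r^2-p^2=\xi$. The definition of $c(\varepsilon)$ and Lemma 5(iii) then give
$$H_1\ge c\,\xi^2,\qquad H_1\ge2\xi-0.84.\tag{9}$$

*Step 2: reduction to small positive correlation.* Put $\rho=C_1$, so that $\theta(\nu_1)-\theta(\mathbb P)\ge\varepsilon-\rho$. The sequence $(H_j)$ is non-decreasing by (6). If $\rho\le0$, then (9) gives $H_1\ge c\varepsilon^2$, and so $S=0$.

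Now let $\rho>0$ and $u=\rho/\varepsilon$. By (9) and (6),
$$H_1\ge c\varepsilon^2(1-u)_+^2,\qquad H_2\ge\varepsilon^2\big[c(1-u)_+^2+8u^2\big].\tag{10}$$
If $u\ge2c/(8+c)$, the bracket is at least $c$, and again $S=0$. We may therefore assume $u<2c/(8+c)$. This implies
$$0<u<\tfrac13,\qquad\text{and}\qquad u<\tfrac14\ \text{ if }\varepsilon>\tfrac12.$$

*Step 3: the recursion.* Let $w_j=\rho-(H_j-H_1)/2$. Then $w_1=\rho$, and (5) says that $C_j\ge w_j$. Combining this with (6) gives
$$w_{j+1}\le w_j-4(w_j)_+^2,\qquad H_{j+1}=H_1+2\rho-2w_{j+1}\qquad(j\in[N-1]).\tag{11}$$

*Step 4: the case $\varepsilon\le4/5$.* Put $\zeta=c\varepsilon(1-u/2)\in(0,0.9]$. By (10), $c\varepsilon^2-H_1\le2\rho\zeta$. By (11) and Lemma 3, $w_{j+1}\le\rho/(1+4j\rho)$. Comparing a sum of non-increasing terms with an integral,
$$S\le\sum_{j\ge1}2\rho\Big(\frac1{1+4j\rho}-(1-\zeta)\Big)_+\le\frac12\int_1^{1/(1-\zeta)}\Big(\frac1v-(1-\zeta)\Big)\mathrm dv=\frac{g(\zeta)}2,$$
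where $g(\zeta)=-\log(1-\zeta)-\zeta=\sum_{i\ge2}\zeta^i/i$. In view of (10), inequality (8) follows once we show
$$g(\zeta)\le2c\varepsilon^2(1-u)^2.\tag{12}$$
The series shows that $g$ is convex and that $g(\zeta)/\zeta^2$ is increasing.

- **If $\varepsilon\le1/2$**, then $\zeta\le0.6$. Since $g(0.6)<0.32<0.6^2$, we have $g(\zeta)\le\zeta^2$. Also $1-u/2\le\frac54(1-u)$ because $u\le1/3$. Hence $g(\zeta)\le\frac65\cdot\frac{25}{16}\,c\varepsilon^2(1-u)^2$, which gives (12).
- **If $1/2<\varepsilon\le4/5$**, then $c\le9/8$ and $c\varepsilon\le0.9$. Hence
$$g(\zeta)\le\Big(\frac{c\varepsilon}{0.9}\Big)^2g\big(0.9(1-\tfrac u2)\big)\le\frac{25}{18}\,c\varepsilon^2\,g\big(0.9(1-\tfrac u2)\big).$$
For $0\le u\le1/4$,
$$g\big(0.9(1-\tfrac u2)\big)\overset{(a)}\le\frac{36}{25}\Big(\frac{63}{64}-\frac{7u}4\Big)\overset{(b)}\le\frac{36}{25}(1-u)^2.$$
By convexity, (a) only has to be checked at the endpoints, where $g(0.9)<1.403<1.4175$ and $g(0.7875)<0.762<0.7875$. Inequality (b) is $(u-1/8)^2\ge0$. This proves (12).

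*Step 5: the case $4/5<\varepsilon\le1$.* Here (10) gives $H_1\ge(3\varepsilon/4)^2\ge0.36$. By (11), $w_2\le\max_{w\ge0}(w-4w^2)=1/16$. Applying Lemma 3 to $w_2,w_3,\dots$ yields $w_{j+1}\le1/[4(j+3)]$ for $j\ge1$. The second bound of (9), with $\xi=\varepsilon-\rho$, now gives
$$H_{j+1}=H_1+2\rho-2w_{j+1}\ge2\varepsilon-0.84-\frac1{2(j+3)}.$$
The concave function $2\varepsilon-0.84-\frac98\varepsilon^2$ equals $0.04$ at $\varepsilon=4/5$ and $0.035$ at $\varepsilon=1$. It therefore exceeds $1/30$ on the whole interval. Since $c\le 9/8$,
$$S\le\sum_{i=4}^{15}\Big(\frac1{2i}-\frac1{30}\Big)<0.343<H_1.$$

This proves (8) in all cases. Finally, (3) follows from $c(\cdot)\ge c_*$ and $D^4\le4(B-A)^2$. ∎

### A.3 Proofs of Theorems 3 and 4

*Proof (Theorem 3; fixed target).* The lower bounds on $\kappa_\pm(\mathbb Q)$ follow from Lemma 4(i), the definition of $c_*$ and Lemma 5(i).

For the upper bound, take $x,y$ with $d=\|\varphi(x)-\varphi(y)\|>0$, and let $\mathbb P_p=p\delta_x+(1-p)\delta_y$. The function $q(p)=\mathrm{MMD}_k^2(\mathbb P_p,\mathbb Q)$ is quadratic with $q''=2d^2$. So at one of the two points $p=\frac12\pm\frac1{\sqrt8}$ we have $|q'(p)|\ge d^2/\sqrt2$. At both points $p(1-p)=1/8$. As $r\to p$,
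$$\frac{\mathrm{KL}(\mathbb P_r|\mathbb P_p)}{[q(r)-q(p)]^2}\to\frac1{2p(1-p)q'(p)^2}\le\frac8{d^4}.$$
Both signs of $q(r)-q(p)$ occur, according to the side from which $r$ approaches $p$. Letting $d\to D$ gives $D^4\kappa_\pm(\mathbb Q)\le8$.

Now use the setting of Section A.2 with $L=D$. Condition (7) holds with $\kappa=\kappa_\pm(\mathbb Q)$ by definition. Lemma 2 with $b=4$ gives both tail bounds, since $N(N-1)/(N+1)\ge N-2$. ∎

*Proof (Theorem 4; two samples).* Assume $D=1$. We apply Section A.1 with $\mathcal Z=\mathcal X^2$, $\pi=\mathbb P\otimes\mathbb Q$, $z_i=(x_i,y_i)$, $\psi(x,y)=\varphi(x)-\varphi(y)$ and $L=2$.

The event $F=\{\pm\widetilde{\mathcal E}_N\ge\varepsilon\}$, which we may assume has positive probability, is invariant under separate permutations of the two samples. Given $F$, the mean of $k(x_i,y_j)$ is thus the same for all $(i,j)$, including $i=j$. So the conditional mean of $\widehat{\mathrm{MMD}}^2_U$ equals $\tau$, and $\pm[\tau-\theta(\pi)]\ge\varepsilon$.

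By Lemmas 4(ii) and 5(iv), condition (7) holds with $\kappa=\tilde c\le1$ for the sign $+$, and with $\kappa=1$ for the sign $-$. Lemma 2 with $b=8$ concludes the proof, since $N(N-1)/(N+3)\ge N-4$. ∎

### A.4 Proof of Theorem 5

We use the change-of-measure argument of Bahadur (1960). Let $\pi$ and $\nu$ be two possible laws of one observation, with $\mathrm{KL}(\nu|\pi)<\infty$. In parts 1 and 2 they share the same target $\mathbb Q$. In part 3 an observation is a pair $(x_i,y_i)$. Let $\theta_\pi$ and $\theta_\nu$ be the corresponding values of the squared MMD, and suppose that $\Gamma=\pm(\theta_\nu-\theta_\pi)>0$.

For $0<\varepsilon<\Gamma\wedge\varepsilon_0$, let $F_N=\{\pm(T_N-\theta_\pi)>\varepsilon\}$. Consistency gives $\nu^N(F_N)\to1$. By data processing,
$$N\,\mathrm{KL}(\nu|\pi)\ge\mathrm{kl}\big(\nu^N(F_N)\,\big|\,\pi^N(F_N)\big)\ge\nu^N(F_N)\log\frac1{\pi^N(F_N)}-\log2.$$
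Dividing by $N$ and passing to the limit gives $\gamma_\pm\varepsilon^2\le\mathrm{KL}(\nu|\pi)$. Therefore
$$\gamma_\pm\le\frac{\mathrm{KL}(\nu|\pi)}{(\Gamma\wedge\varepsilon_0)^2}.\tag{13}$$
Taking the infimum over $\nu$ and $\pi$ proves part 2.

For the other parts, let $x,y,d$ and $\mathbb P_p$ be as in Section A.3.

- **Part 1.** Take $\mathbb Q=\delta_y$, $\pi=\mathbb P_p$ and $\nu=\mathbb P_r$, with $0<\pm(r^2-p^2)\le\varepsilon_0/D^2$. Then $\Gamma=|r^2-p^2|d^2\le\varepsilon_0$ and $\mathrm{KL}(\nu|\pi)=\mathrm{kl}(r|p)$. In (13), take the infimum over $(r,p)$, using Lemma 5(i) for the sign $-$, and let $d\to D$.
- **Part 3.** Take $\pi=\mathbb P_p\otimes\mathbb P_{1-p}$ and $\nu=\mathbb P_r\otimes\mathbb P_{1-r}$, with $p=\frac{1+s_0}2$ and $r=\frac{1+s}2$. Then $\Gamma=|s^2-s_0^2|d^2$ and $\mathrm{KL}(\nu|\pi)=2\,\mathrm{kl}(r|p)$. Conclude in the same way from the definition of $\tilde c$ and Lemma 5(iv). ∎

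The gap $\Gamma$ in part 1 depends continuously on $\mu_k(\mathbb Q)$. For a continuous kernel on $\mathbb R$, part 1 therefore remains true when only Gaussian targets are considered: replace $\delta_y$ by $\mathcal N(y,\sigma^2)$ and let $\sigma\to0$.

## B AUXILIARY RESULTS

This section solves the recursion used above, reduces the case of one observation to Bernoulli laws, and bounds the resulting constants.

**Lemma 3 (Quadratic recursion).** *Let $a,w>0$. If real numbers satisfy $w_1\le w$ and $w_{j+1}\le w_j-a(w_j)_+^2$, then $w_{j+1}\le w/(1+ajw)$.*

*Proof.* This is clear if $w_{j+1}\le0$. Otherwise $w_1\ge\dots\ge w_{j+1}>0$, and $1/w_{i+1}-1/w_i\ge aw_i/w_{i+1}\ge a$ for $i\le j$. Sum over $i$. ∎

**Lemma 4 (Reduction to Bernoulli laws).** *Let $D=1$.*

*(i) If $\Gamma=\mathrm{MMD}_k^2(\nu,\mathbb Q)-\mathrm{MMD}_k^2(\mathbb P,\mathbb Q)\ne0$, there are $r,p\in[0,1]$ with*
$$\mathrm{KL}(\nu|\mathbb P)\ge\mathrm{kl}(r|p),\qquad (r^2-p^2)/\Gamma\ge1.$$

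*(ii) Let $\nu$ be a law on $\mathcal X^2$ with marginals $\nu',\nu''$. If $\Gamma=\mathrm{MMD}_k^2(\nu',\nu'')-\mathrm{MMD}_k^2(\mathbb P,\mathbb Q)\ne0$, there are $s,s_0\in[-1,1]$ with*
$$\mathrm{KL}(\nu|\mathbb P\otimes\mathbb Q)\ge2\,\mathrm{kl}\big(\tfrac{1+s}2\big|\tfrac{1+s_0}2\big),\qquad (s^2-s_0^2)/\Gamma\ge1.$$

*Proof.* In each part, $\Gamma$ is the difference of the squared norms of two vectors in $\mathcal H_k$. Let $h$ be the unit vector in the direction of the longer one, and put $f=h-\inf_xh(x)$. Since $D=1$, the function $f$ takes values in $[0,1]$. Projection onto $h$ preserves the length of the longer vector and does not increase the length of the shorter one.

(i) Let $r,p,q$ be the integrals of $f$ under $\nu,\mathbb P,\mathbb Q$. Data processing gives $\mathrm{KL}(\nu|\mathbb P)\ge\mathrm{kl}(r|p)$. If $\Gamma>0$, then
$$r-q=\mathrm{MMD}_k(\nu,\mathbb Q)>\mathrm{MMD}_k(\mathbb P,\mathbb Q)\ge|p-q|.$$
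Thus $r>p$. Since $q\ge0$,
$$\Gamma\le(r-q)^2-(p-q)^2=(r-p)(r+p-2q)\le r^2-p^2.$$
If $\Gamma<0$, the same computation with $r$ and $p$ exchanged gives $-\Gamma\le p^2-r^2$.

(ii) Let $r',r'',p,q$ be the integrals of $f$ under $\nu',\nu'',\mathbb P,\mathbb Q$, and put $s=r'-r''$ and $s_0=p-q$. These are the projections of the two vectors onto $h$, so $(s^2-s_0^2)/\Gamma\ge1$. By superadditivity, data processing and joint convexity,
$$\mathrm{KL}(\nu|\mathbb P\otimes\mathbb Q)\ge\mathrm{kl}(r'|p)+\mathrm{kl}(1-r''|1-q)\ge2\,\mathrm{kl}\big(\tfrac{1+s}2\big|\tfrac{1+s_0}2\big).\qquad∎$$

**Lemma 5 (Bernoulli inequalities).**

*(i) The infimum of $\mathrm{kl}(r|p)/(r^2-p^2)^2$ over $0\le r<p\le1$ is $32/27$. It is approached at $p=3/4$ as $r\to p$.*

*(ii) We have $1.02<c(t)\le32/27$ for all $t$, and $c(t)<1.115$ for $t\ge0.42$. Moreover, $c(t)\to32/27$ as $t\downarrow0$.*

*(iii) For all $r,p\in[0,1]$, $\mathrm{kl}(r|p)\ge2(r^2-p^2)-0.84$.*

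*(iv) We have $2/3\le\tilde c\le1$. The infimum of the ratio defining $\tilde c$, taken instead over $|s|<|s_0|\le1$, equals $1$.*

*Proof.* If $p\in\{0,1\}$ and $r\neq p$, the divergence is infinite. If $r=p$, part (iii) is trivial. So let $0<p<1$ and $r\ne p$. Put $p_v=p+v(r-p)$, $e=(r-p)/6$ and $m=p+2e$. Taylor's formula gives
$$\mathrm{kl}(r|p)=\frac{(r-p)^2}2\int_0^1\frac{2(1-v)}{p_v(1-p_v)}\,\mathrm dv\ \ge\ \frac{(r-p)^2}{2[m(1-m)-2e^2]}.\tag{14}$$
The inequality is Jensen's for $x\mapsto1/x$, because the density $2(1-v)$ has mean $1/3$ and variance $1/18$. Since $r+p=2(m+e)$,
$$\frac{(r^2-p^2)^2}{\mathrm{kl}(r|p)}\le8(m+e)^2\big[m(1-m)-2e^2\big].\tag{15}$$
As $r\to p$ from either side, the left side tends to $8p^3(1-p)$. This function has maximum $27/32$, attained at $p=3/4$.

(i) If $r<p$, then $0<m+e<m$. The right side of (15) is then at most $8m^3(1-m)\le27/32$. The limit above shows that this is sharp.

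(ii) The same limit gives $c(t)\le32/27$. If $0<r^2-p^2\le t$, then $0<e\le\sqrt t/6$, so the right side of (15) is at most $27/32+O(\sqrt t)$ as $t\downarrow0$. This proves the limit of $c(t)$.

With $y=m+e\in[0,1]$,
$$m(1-m)-2e^2=y(1-y)+e(2y-1)-3e^2\le\frac{1+8y-8y^2}{12}.$$
The right side of (15) is thus at most $\frac23y^2(1+8y-8y^2)$. This is maximal at $y=(3+\sqrt{13})/8$, where it is below $0.98$. Hence $c(t)>1.02$.

Finally, $(r,p)=(9/10,5/8)$ has $r^2-p^2=0.419375$ and $\mathrm{kl}(r|p)<0.19601$. The corresponding ratio is below $1.115$.

(iii) Let $y=2r-1$. Using $\log x\le x-1$,
$$\mathrm{kl}(r|p)=\mathrm{kl}(r|\tfrac12)-r\log(2p)-(1-r)\log(2-2p)\ge\mathrm{kl}(r|\tfrac12)-y(2p-1).$$
Since $2r^2=(1+y)^2/2$ and $2py-2p^2\le y^2/2$, we obtain
$$2(r^2-p^2)-\mathrm{kl}(r|p)\le\tfrac12+y^2-\mathrm{kl}(r|\tfrac12)=\tfrac12+\Phi(y^2),\qquad\Phi(v)=v-\sum_{i\ge1}\frac{v^i}{2i(2i-1)}.$$
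The function $\Phi$ is concave on $[0,1]$, and $\Phi'(y^2)=1-\operatorname{artanh}(y)/(2y)$. At $v_0=0.96^2$,
$$\Phi(v_0)=0.9216-\mathrm{kl}(0.98|\tfrac12)<0.3265,\qquad\Phi'(v_0)=1-\frac{\log7}{1.92}\in(-0.0135,0).$$
The tangent at $v_0$ shows that $\Phi<0.3265+0.0135=0.34$ on $[0,1]$.

(iv) Apply (14) with $r=\frac{1+s}2$ and $p=\frac{1+s_0}2$. Writing $\beta=(s-s_0)/6$ and $\alpha=s_0+2\beta$, we get
$$\frac{(s^2-s_0^2)^2}{2\,\mathrm{kl}(r|p)}\le4(\alpha+\beta)^2(1-\alpha^2-2\beta^2).\tag{16}$$
Let $v=\alpha^2+2\beta^2$, which is less than $1$ because the denominator in (14) is positive. By Cauchy–Schwarz, $(\alpha+\beta)^2\le\frac32v$. So the right side of (16) is at most $6v(1-v)\le3/2$, which gives $\tilde c\ge2/3$.

If $|s|<|s_0|$, then $12\beta(\alpha+\beta)=s^2-s_0^2<0$, so $|\alpha+\beta|<|\alpha|$. The right side of (16) is then at most $4\alpha^2(1-\alpha^2)\le1$.

At $s_0=1/\sqrt2$, the left side of (16) tends to $1$ as $s\to s_0$ from either side. This gives the two remaining claims. ∎

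## C EXTERNAL STATEMENTS

The following standard facts can be found in Polyanskiy and Wu (2025).

**Theorem C1 (Chain rules).** *If $(z_1,\dots,z_N)$ has law $R\ll\pi^N$ and $\nu_j$ is the law of $z_j$ given $z_{<j}$, then $\mathrm{KL}(R|\pi^N)=\sum_j\mathbb E\,\mathrm{KL}(\nu_j|\pi)$. For random elements $a,b,b'$ admitting conditional laws,*
$$\mathbb E\,\mathrm{KL}(\mathrm{law}(a|b)\,|\,\pi)=\mathrm{KL}(\mathrm{law}(a)\,|\,\pi)+I(a;b),\qquad I(a;b,b')=I(a;b)+I(a;b'|b).$$
*If $\nu$ has marginals $\nu',\nu''$, then $\mathrm{KL}(\nu|\mathbb P\otimes\mathbb Q)\ge\mathrm{KL}(\nu'|\mathbb P)+\mathrm{KL}(\nu''|\mathbb Q)$ (superadditivity).*

**Theorem C2 (Data processing and convexity).** *For measurable $f$ with values in $[0,1]$, $\mathrm{KL}(\nu|\pi)\ge\mathrm{kl}\big(\int f\,\mathrm d\nu\,\big|\int f\,\mathrm d\pi\big)$. The function $\mathrm{kl}$ is jointly convex.*

**Theorem C3 (Pinsker's inequality).** *We have $\mathrm{KL}(\nu|\pi)\ge2\,\mathrm{TV}(\nu,\pi)^2$. For bounded measurable $f$, $\big|\int f\,\mathrm d(\nu-\pi)\big|\le(\sup f-\inf f)\,\mathrm{TV}(\nu,\pi)$.*
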